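\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in, letterpaper]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of the $\frac{k}{2}+o(k)$ Guarantee for\\ Submodular Maximization over Many Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singer and Thiery (2026) showed that a monotone submodular function can be maximized within a factor $\frac{k}{2}+o(k)$ over the intersection of $k$ matroids, and more generally under a matroid $k$-parity constraint. We give a short, self-contained proof of their theorem. The algorithm is \textsc{Greedy} with one extra move, which trades one element for $s$ new ones, each worth at least a quarter as much. The only matroid property used in the analysis is the augmentation axiom.

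The proof also gives slightly more. The lower-order term drops from $O(\sqrt{k\log k})$ to $O(\sqrt{k})$, and the running time on $n$ elements drops from $n^{O(k)}$ to $n^{O(\sqrt{k})}$.
\end{abstract}

\section{Introduction}

How well a monotone submodular function can be maximized over the intersection of $k$ matroids is a classical question. Fisher, Nemhauser, and Wolsey \cite{FNW78} proved that \textsc{Greedy} is a $(k+1)$-approximation. Using local search, Lee, Sviridenko, and Vondr\'ak obtained $k+\varepsilon$ for $k\geq 2$ \cite{LSV10}, and $\frac{k}{2}+\varepsilon$ when the objective is cardinality \cite{LSV13}.

Beyond cardinality, the leading constant was first reduced by Singer and Thiery \cite{ST25} for linear objectives, and then by Feldman and Ward \cite{FW26}, who reached $0.819k+O(\sqrt{k})$ for submodular ones. The ordered local search of Singer and Thiery \cite{ST26} brought the submodular ratio down to $\frac{k}{2}+O(\sqrt{k\log k})$, in time $n^{O(k)}$, even for Matroid $k$-Parity. For linear objectives, Hajiaghayi and Mittal \cite{HM26} have since obtained $(\frac14+o(1))k$ by different methods. We reprove the main theorem of \cite{ST26} in the following stronger form.

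\begin{theorem}\label{thm:main}
For every integer $s\geq 5$, there is a deterministic algorithm that maximizes a non-negative monotone submodular function under a matroid $k$-parity constraint within a factor
\[
\frac{s}{s-4}\cdot\frac{k+s+1}{2},
\]
using $O(n^{s+2})$ function evaluations and feasibility tests on an instance with $n$ edges. For $s=4+\lceil 2\sqrt{k}\rceil$, the factor is at most $\frac{k}{2}+2\sqrt{k}+10$. The same holds for the intersection of $k$ matroids.
\end{theorem}

Taking $s=4+\lceil 2/\varepsilon\rceil$ for a fixed $\varepsilon\in(0,1)$ gives the ratio $(\frac12+\varepsilon)k+O(1/\varepsilon)$, in polynomial time even when $k$ is part of the input. The second result of \cite{ST26}, on weighted $k$-Set Packing, is not considered here.

\subsection{Overview of the Approach}

In the usual analysis of \textsc{Greedy}, each inserted edge blocks at most $k$ vertices of the optimum and pays its own weight for each. The ratio would be $\frac{k}{2}$ if every optimal edge received \emph{twice} its weight, so we bound the shortfall.

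Stop the algorithm when the values of its moves fall below $\tau$. Consider an optimal edge of weight at least $\tau$ that receives less than $2\tau$ in total. It has only one blocked vertex, and that vertex was blocked after the values fell below $2\tau$. If many optimal edges were in this position, then one of the edges inserted between $2\tau$ and $\tau$ could be traded for $s$ of them. Allowing these trades therefore limits the shortfall to about $s/2$ times the value of the solution. The edges traded away cost a fraction $4/s$ of that value, and $s\approx 2\sqrt{k}$ balances the two losses.

\subsection{Techniques}

The framework is that of \cite{ST26}: proceed by decreasing marginal value, accept only swaps with a large gain, measure marginals against all edges ever inserted, and integrate over thresholds. Ordered marginals and the bound on evicted weight (Lemma~\ref{lem:evictions}) are standard; see also \cite{War12, CGQ15, FW26}. Three changes shorten the proof.

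\paragraph{No edge is inserted twice.} Every edge then has one fixed weight, and the algorithm stops after at most $n$ moves. This removes the evolving order, the appearances, the threshold-dependent auxiliary weights, the cutoff, and the running-time argument of \cite{ST26}.

\paragraph{Exchanges may overlap.} The conflict graph of \cite{ST26} comes from repeated use of two basis-partition theorems in the style of Greene and Magnanti \cite{GM75}. We need only the sizes of the exchanges, not their disjointness. This weaker statement follows from two augmentations (Lemma~\ref{lem:exchange}), and no conflict graph is built.

\paragraph{One account for the whole run.} Counting conflicts afresh at each threshold forces an edge to answer for singly blocked optimal edges at all lower thresholds. This causes the logarithm in \cite{ST26}. We carry payments forward, so an edge matters only for thresholds within a factor $2$ of its insertion. The shortfall we bound is an analogue of Berman's charge \cite{Ber00}. Nested blocked sets appear in \cite{ST25}. The observation that a much heavier blocker already pays enough is used in \cite{ST25, FW26} and in the set packing part of \cite{ST26}.

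\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:algo} gives the algorithm. Section~\ref{sec:setup} sets up the analysis, Section~\ref{sec:matroid} contains the two matroid arguments, and Section~\ref{sec:approx} proves Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

We use the augmentation axiom: if $I$ and $J$ are independent in a matroid and $|J|\geq|I|$, then some $|J|-|I|$ elements of $J\setminus I$ can be added to $I$ while keeping it independent. In particular, every maximal independent subset of a set has maximum size.

\paragraph{Matroid $k$-parity:} The input is a matroid on a vertex set $V$ and a family $E$ of $n$ pairwise disjoint subsets of $V$, called \emph{edges}, each of size at most $k$. For $S\subseteq E$, let $v(S)$ be the union of the edges in $S$. We call $S$ \emph{feasible} if $v(S)$ is independent. The variant in which edges may intersect, but the chosen ones must be disjoint, reduces to this one by giving each edge its own parallel copy of each of its vertices \cite{LSV13}.

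\paragraph{$k$-Matroid intersection:} Given $k$ matroids on a common ground set, take their direct sum and let the $k$ copies of each element form an edge. The feasible sets are then the common independent sets. Hence it suffices to treat matroid $k$-parity.

\paragraph{Set functions:} The objective is $f\colon 2^E\to\mathbb{R}_{\geq0}$, and $f(e\mid S)\triangleq f(S+e)-f(S)$. It is monotone and submodular, meaning that $f(e\mid S)\geq f(e\mid T)\geq 0$ whenever $S\subseteq T$ and $e\notin T$. We write $\OPT$ for a feasible set of maximum value. For weights $w$ on edges, $w(S)\triangleq\sum_{e\in S}w(e)$.

\section{Main Algorithm}\label{sec:algo}

Fix an integer $s\geq5$ and an arbitrary order $\prec$ on $E$. The algorithm maintains a feasible set $A$, the set $X\supseteq A$ of all edges inserted so far, and a weight $w(e)$ for each $e\in X$.

\begin{definition}[Gain and priority]
Let $S\subseteq E\setminus X$ be nonempty. The \emph{gain} of $e\in S$ is
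\[
g(e,S,X)\triangleq f\bigl(e\mid X\cup\{e'\in S\colon e'\prec e\}\bigr).
\]
The \emph{priority} of $S$ is $\min_{e\in S}g(e,S,X)$.
\end{definition}

\begin{definition}[Move]
A \emph{move} is a pair $(S,N)$ with $S\subseteq E\setminus X$, $N\subseteq A$, and $(A\setminus N)\cup S$ feasible, of one of two kinds:
\begin{itemize}
\item an \emph{addition}, where $|S|=1$ and $N=\emptyset$;
\item a \emph{swap}, where $|S|=s$, $N=\{a\}$, and $S$ has priority at least $w(a)/4$.
\end{itemize}
The priority of the move is the priority of $S$.
\end{definition}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Greedy with Swaps}$(s)$}\label{alg:main}
$A\gets\emptyset$, $X\gets\emptyset$\;
\While{a move exists}{
Choose a move $(S,N)$ of largest priority\;
$w(e)\gets g(e,S,X)$ for every $e\in S$\;
$A\gets(A\setminus N)\cup S$ and $X\gets X\cup S$\;
}
\Return $A$\;
\end{algorithm}

Each move enlarges $X$, so there are at most $n$ moves. Each is found by enumeration with $O(n^{s+1})$ evaluations and feasibility tests. This gives the complexity claimed in Theorem~\ref{thm:main}.

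\section{Setting Up the Analysis of Algorithm~\ref{alg:main}}\label{sec:setup}

From now on, $A$ and $X$ denote the final sets. Let $O\triangleq\OPT\setminus X$, and extend the weights to $O$ by $w(o)\triangleq g(o,O,X)$. These weights telescope, so by monotonicity
\begin{equation}\label{eq:opt}
f(\OPT)\leq f(X\cup O)=f(X)+w(O).
\end{equation}

The \emph{level} of an executed move is the smallest priority among that move and all earlier ones. Levels never increase during the run. For $e\in X$, let $\theta(e)$ be the level of the move that inserted $e$. Then $0\leq\theta(e)\leq w(e)$.

For $\tau>0$, the moves of level at least $\tau$ form a possibly empty prefix of the run. We call the end of this prefix \emph{time $\tau$}, and write $A_\tau$ and $X_\tau$ for the two sets at that time. Note that time $2\tau$ comes no later than time $\tau$.

\begin{claim}\label{claim:stuck}
At time $\tau$, every move has priority less than $\tau$, and every nonempty $S\subseteq O$ has priority at least $\min_{o\in S}w(o)$.
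\end{claim}
\begin{proof}
All moves made so far had priority at least $\tau$. If another such move existed, then the next move chosen would also have level at least $\tau$, contrary to the definition of time $\tau$. For the second part, $X_\tau\subseteq X$ and $S\subseteq O$, so submodularity gives $g(o,S,X_\tau)\geq g(o,O,X)=w(o)$ for all $o\in S$.
\end{proof}

\section{Blocked Vertices and Matroid Exchanges}\label{sec:matroid}

The first lemma is the usual invariant for \textsc{Greedy}. Let $(S_i,N_i)$ be the $i$th move, let $A^{(i)}$ be the solution after it, and let $A^{(0)}=\emptyset$.

\begin{lemma}\label{lem:blocking}
There are sets $v(O)=C^{(0)}\supseteq C^{(1)}\supseteq\cdots$ such that $v(A^{(i)})\cup C^{(i)}$ is independent for all $i\geq 0$, and $|C^{(i-1)}\setminus C^{(i)}|\leq k|S_i|$ for all $i\geq1$.
\end{lemma}
\begin{proof}
The set $v(O)$ is independent and disjoint from $v(X)$. Given $C^{(i-1)}$, choose a maximal $C^{(i)}\subseteq C^{(i-1)}$ for which $v(A^{(i)})\cup C^{(i)}$ is independent. By augmentation, this union is at least as large as the independent set $v(A^{(i-1)}\setminus N_i)\cup C^{(i-1)}$. Hence $|C^{(i-1)}|-|C^{(i)}|\leq|v(S_i)|\leq k|S_i|$.
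\end{proof}

Fix such sets. We say that the $i$th move \emph{blocks} the vertices of $C^{(i-1)}\setminus C^{(i)}$, and write $C_\tau$ for the set of vertices of $v(O)$ still unblocked at time $\tau$. The second lemma turns edges with a single blocked vertex into exchanges.

\begin{lemma}\label{lem:exchange}
Let $B,P\subseteq E$ be disjoint, let $Y\subseteq B$, and let $C\subseteq V\setminus v(B)$. Suppose that
\begin{enumerate}
\item both $v(B)\cup C$ and $v(B\setminus Y)\cup C\cup v(P)$ are independent;
\item for every $o\in P$, we have $|o\setminus C|\leq1$ and $B+o$ is infeasible.
\end{enumerate}
Then there are sets $T_a\subseteq P$ for $a\in Y$, not necessarily disjoint, such that $(B-a)\cup T_a$ is feasible, $|T_a|\leq k$, and $\sum_{a\in Y}|T_a|=|P|$.
\end{lemma}
\begin{proof}
Let $I\triangleq v(B)\cup C$. For $o\in P$, the set $I\cup o$ contains $v(B+o)$ and is therefore dependent. So $o$ has exactly one vertex $d_o$ outside $C$, and $I+d_o$ is dependent. Thus $I$ is a maximal independent subset of $I\cup D$, where $D\triangleq\{d_o\colon o\in P\}$.

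By the first assumption, $(I\setminus v(Y))\cup D$ is independent. Extend it to a maximal independent subset $J$ of $I\cup D$. Then $|J|=|I|$, $J\setminus I=D$, and $I\setminus J\subseteq v(Y)$, so
\[
\sum_{a\in Y}|a\setminus J|=|I\setminus J|=|D|=|P|.
\]
For each $a\in Y$ we have $|J\setminus a|-|I\setminus a|=|a\setminus J|$. We can therefore augment $I\setminus a$ by $|a\setminus J|\leq k$ vertices of $J\setminus a$, all of which lie in $D$. Let $T_a$ consist of the corresponding edges of $P$. The augmented independent set contains every vertex of $(B-a)\cup T_a$.
\end{proof}

\section{Approximation Guarantee of Algorithm~\ref{alg:main}}\label{sec:approx}

By \eqref{eq:opt}, it remains to compare $w(O)$ and $f(X)$ with $f(A)$.

\subsection{Splitting the Weight of $O$ into Payments and Shortfall}

For each vertex that a move blocks, let the move pay its level to the edge of $O$ containing that vertex. Let $p(o)$ be the total received by $o$ over the whole run. By Lemma~\ref{lem:blocking}, $\sum_{o\in O}p(o)\leq k\sum_{a\in X}\theta(a)$. For $\tau>0$, define the \emph{underpaid} edges
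\[
P_\tau\triangleq\{o\in O\colon p(o)/2<\tau\leq w(o)\}.
\]
The values of $\tau$ with $o\in P_\tau$ form an interval of length $\max\{0,\,w(o)-p(o)/2\}$. Summing over $O$ gives
\begin{equation}\label{eq:split}
w(O)\leq\frac{k}{2}\sum_{a\in X}\theta(a)+\int_0^\infty|P_\tau|\,d\tau.
\end{equation}

\subsection{Contribution of Evicted Edges}

\begin{lemma}\label{lem:evictions}
We have $w(X)\leq f(X)\leq\frac{s}{s-4}f(A)$.
\end{lemma}
\begin{proof}
List $X$ in order of insertion, using $\prec$ within a move. Then $w(e)$ is the marginal value of $e$ with respect to its predecessors. Hence $f(X)=f(\emptyset)+w(X)\geq w(X)$, and submodularity gives $f(A)\geq f(\emptyset)+w(A)$.

Every $a\in X\setminus A$ was removed by a swap $(S,\{a\})$ with $w(a)\leq\frac4s w(S)$. Different swaps insert disjoint subsets of $X$, so $w(X\setminus A)\leq\frac4s w(X)$. Therefore $f(A)\geq f(\emptyset)+(1-\frac4s)w(X)\geq(1-\frac4s)f(X)$.
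\end{proof}

\subsection{Contribution of Underpaid Edges}

For $a\in X$, let $c(a)\triangleq s-1$ if $w(a)<2\theta(a)$, and $c(a)\triangleq k$ otherwise. Using $\theta(a)\leq w(a)$ in the first case and $2\theta(a)\leq w(a)$ in the second, we get
\begin{equation}\label{eq:cap}
\bigl(k+c(a)\bigr)\,\theta(a)\leq(k+s-1)\,w(a).
\end{equation}

\begin{lemma}\label{lem:underpaid}
For every $\tau>0$, we have $\displaystyle|P_\tau|\leq\sum_{a\in X\colon\tau\leq\theta(a)<2\tau}c(a)$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:exchange} with $B=A_\tau$, $P=P_\tau$, $Y=A_\tau\setminus A_{2\tau}$, and $C=C_\tau$. To check its assumptions, let $o\in P_\tau$. Since $p(o)<2\tau$, no vertex of $o$ is blocked by time $2\tau$, and at most one is blocked by time $\tau$. Since $w(o)\geq\tau$, Claim~\ref{claim:stuck} shows that $A_\tau+o$ is infeasible. Finally, Lemma~\ref{lem:blocking} gives the independence of $v(A_\tau)\cup C_\tau$ and of
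\[
v(A_\tau\setminus Y)\cup C_\tau\cup v(P_\tau)\subseteq v(A_{2\tau})\cup C_{2\tau}.
\]
We obtain sets $T_a\subseteq P_\tau$ with $|P_\tau|=\sum_{a\in Y}|T_a|$.

Each $a\in Y$ was inserted between times $2\tau$ and $\tau$, so $\tau\leq\theta(a)<2\tau$. It remains to show that $|T_a|\leq c(a)$. We always have $|T_a|\leq k$, so assume that $w(a)<2\theta(a)$, and hence $w(a)/4<\tau$. If $T_a$ contained a set $S$ of $s$ edges, then $(A_\tau-a)\cup S$ would be feasible and $S$ would have priority at least $\tau$ by Claim~\ref{claim:stuck}. Thus $(S,\{a\})$ would be a swap of priority at least $\tau$ at time $\tau$, which the same claim excludes. So $|T_a|\leq s-1$.
\end{proof}

\subsection{Combining the Bounds to Prove Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An edge $a$ occurs in the sum of Lemma~\ref{lem:underpaid} exactly when $\tau\in(\theta(a)/2,\theta(a)]$, an interval of length $\theta(a)/2$. By \eqref{eq:split} and \eqref{eq:cap},
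\[
w(O)\leq\frac12\sum_{a\in X}\bigl(k+c(a)\bigr)\,\theta(a)\leq\frac{k+s-1}{2}\,w(X).
\]
Together with \eqref{eq:opt} and Lemma~\ref{lem:evictions}, this gives
\[
f(\OPT)\leq\frac{k+s+1}{2}\,f(X)\leq\frac{s}{s-4}\cdot\frac{k+s+1}{2}\,f(A).
\]
For $s=4+m$ with $m=\lceil2\sqrt{k}\rceil$, the factor equals $\frac{k+m+9}{2}+\frac{2(k+5)}{m}\leq\frac{k}{2}+2\sqrt{k}+10$.
\end{proof}

\section{Conclusion and Open Questions}

Adding $s$-for-$1$ swaps to \textsc{Greedy} is enough to reach $\frac{k}{2}+O(\sqrt{k})$. The lower-order term comes from balancing evictions against shortfall. Can it be made constant, as it is for $k$-exchange systems \cite{War12}? It would also be interesting to know whether the leading constant $\frac14$ of \cite{HM26} extends to submodular objectives.

\section*{Tool Disclosure}
This paper was written by a large language model. The proofs rely on no computer calculation.

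\end{document}
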